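# On the Number of Matrix Decompositions Needed for Iterated Tikhonov Regularization of Nonlinear Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

We consider nonlinear equations in Hilbert space with a Lipschitz continuous derivative, under a source condition of order $\nu\ge1/2$ with a small source element. For each $k$, we determine up to constant factors how many matrix-free evaluations a deterministic algorithm needs, in the worst case, to reach the optimal convergence rate if it may decompose the derivative only $k$ times. A form of iterated Tikhonov regularization with an a posteriori parameter choice attains the bound. For $\nu>1/2$ and noise level $\delta$, it needs only $O(\ln\ln(1/\delta))$ decompositions and $O(\ln(1/\delta))$ evaluations.

## 1. Introduction

Let $U$ be the closed unit ball of a real Hilbert space $X$, and let $F$ be a Fréchet differentiable map from $U$ into a real Hilbert space $Y$ with

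$$\|F'(x)\|\le1,\qquad \|F'(x)-F'(\tilde x)\|\le\|x-\tilde x\|\qquad(x,\tilde x\in U).\tag{1.1}$$

A map whose derivative is Lipschitz continuous near an initial guess can be brought into this form by translation and scaling. We seek $x^\dagger\in U$ from data $y_\delta$ with

$$\|F(x^\dagger)-y_\delta\|\le\delta .\tag{1.2}$$

The range of $T:=F'(x^\dagger)$ need not be closed. We assume the source condition

$$x^\dagger=(T^*T)^\nu w,\qquad\|w\|\le\rho,\tag{1.3}$$

with $\nu\ge1/2$ and small $\rho$. Even for linear $F$, the best accuracy that can be guaranteed for an approximation $x$ is of the form

$$\|x-x^\dagger\|\le K\delta^{2\nu/(2\nu+1)}.\tag{1.4}$$

For a linear equation $Ax=b$, iterated Tikhonov regularization of order $j$ starts from $x^0=0$ and solves $(A^*A+\alpha I)x^{l+1}=A^*b+\alpha x^l$ for $l<j$. The result is

$$x^j=g_\alpha(A^*A)A^*b,\qquad g_\alpha(\lambda)=\frac{(\alpha+\lambda)^j-\alpha^j}{\lambda(\alpha+\lambda)^j}.\tag{1.5}$$

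Engl [8] gave an a posteriori choice of $\alpha$ that yields (1.4) for $\nu=j$. He also pointed out that the higher order costs little, because all $j$ equations share one Cholesky decomposition.

The optimal rates have since been carried over to nonlinear problems. One applies (1.5) to successive linearizations, with geometrically decreasing $\alpha$, and stops by an a posteriori rule (cf. [2, 3, 13]). In particular, Jin and Tautenhahn [13] obtain (1.4) for $\nu\ge1/2$ and small source elements from the Lipschitz condition alone. The economy of the linear method is lost, however. The number of steps is of order $\ln(1/\delta)$, and each step involves a new operator. Methods with a frozen derivative (cf. [12]) require structural conditions beyond (1.1). Old derivatives have also been used to build preconditioners [10, 11], and matrix-free Newton methods are treated in [6].

We ask how many decompositions are actually needed. An *algorithm* is a deterministic procedure that is given $y_\delta,\delta,\nu,\rho$ and learns about $F$ through adaptively chosen *calls* of two kinds.

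- An *evaluation* at $x\in U$, $u\in X$, $z\in Y$ returns $F(x)$, $F'(x)u$ and $F'(x)^*z$.
- A *decomposition* at $x\in U$ returns $F(x)$ and the whole operator $B=F'(x)$.

All other computations are free. Our own method uses $B$ only to solve equations with $B^*B+\beta I$ and $BB^*+\beta I$, and the number of these equations is at most proportional to the number of evaluations. For a matrix, one bidiagonalization serves all $\beta>0$ (cf. [7]).

Let $N_k(\delta)$ be the least $N\ge1$ such that some algorithm guarantees (1.4) for all problems (1.1)–(1.3) with at most $N$ calls, of which at most $k$ are decompositions. For infinite-dimensional $X$ and $Y$, small $\rho$, sufficiently large $K$ and $\delta\le\rho$, we prove that

$$N_k(\delta)\asymp\ln\frac1\delta+\delta^{-p_k},\qquad p_k:=\frac1{(2\nu+1)\,\bigl(1+2\nu+\dots+(2\nu)^k\bigr)}.\tag{1.6}$$

The constants are independent of $\delta$, and for $\nu>1/2$ also of $k$. For $k=0$, the exponent is the classical one for linear equations (cf. [14]).

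Thus no fixed number of decompositions removes the power of $1/\delta$. But for $\nu>1/2$ the exponent decreases geometrically in $k$. About $\ln\ln(1/\delta)/\ln(2\nu)$ decompositions are then necessary and sufficient to bring the number of calls down to $O(\ln(1/\delta))$. The method that achieves this uses only an upper bound for $\nu$, and it does not use the value of $\rho$.

Related trade-offs between gradients and Hessians have been studied in optimization [1, 5, 15], and lower bounds for Gauss–Newton methods appear in [16]. The goal there is a small gradient or residual, whereas (1.4) concerns the error. Preconditioning with an old derivative until the iterate has moved too far is an idea found in [1]. Our lower bounds use the technique of choosing a basis in response to the calls (cf. [14]).

## 2. Choice of the Parameter and of the Decompositions

We fix $j\ge2$ and put $\mu:=2\nu$. In this section we assume (1.1)–(1.3) with

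$$1\le\mu\le j-1,\qquad 0<\delta\le\rho\le\rho_0 .\tag{2.1}$$

Here $\rho_0\le1/2$ is sufficiently small and depends only on $j$. The letter $C$ denotes constants that depend only on $j$. We write $\alpha=s^2$.

We first turn (1.5) into a single least-squares problem, which it will suffice to solve with a fixed relative accuracy. For a bounded linear operator $A:X\to Y$, let $A_l:=A$ for even $l$ and $A_l:=A^*$ for odd $l$. Let $V:=X\times Y\times X\times\cdots$ have $j$ factors. For $v=(v_0,\dots,v_{j-1})\in V$ and $s>0$, put $v_{-1}:=0$, $v_j:=0$ and

$$Lv:=\bigl(s^l(A_lv_l-v_{l-1})\bigr)_{l=0}^{j},\qquad [v]^2:=\sum_{l=0}^{j-1}s^{2l}\bigl(\|A_lv_l\|^2+s^2\|v_l\|^2\bigr).$$

On the target space of $L$ we use the norm $|r|^2:=\sum_{l=0}^j\binom jl^{-1}\|r_l\|^2$. For $b\in Y$, let

$$q(v):=|Lv-(b,0,\dots,0)|.\tag{2.2}$$

**Lemma 2.1.** *With $C_0:=9j^22^{j/2}$, we have*

$$C_0^{-1}[v]\le|Lv|\le\sqrt2\,[v]\qquad(v\in V).\tag{2.3}$$

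*The functional $q$ has a unique minimizer, whose component $v_0$ is given by* (1.5).

*Proof.* Let $u_l:=s^{l+1}v_l$, extended by zero to all integers $l$, and let $a_l:=A_l/s$. Then $r:=Lv$ has the components $r_l=a_lu_l-u_{l-1}$, and $[v]^2=\sum(\|a_lu_l\|^2+\|u_l\|^2)$. This gives the upper bound.

Since $a_{l+1}^*=a_l$, we have for $0\le l<j$

$$\|u_l\|^2=\langle u_l,a_{l+1}u_{l+1}-r_{l+1}\rangle=\langle u_{l-1}+r_l,u_{l+1}\rangle-\langle u_l,r_{l+1}\rangle .$$

Summation yields, in the unweighted product norms,

$$\tfrac12\sum_{l\in\mathbb Z}\|u_{l+1}-u_{l-1}\|^2\le2\|r\|\,\|u\| .$$

Each $u_l$ is a sum of at most $j$ of these differences. Hence $\|u\|^2\le4j^2\|r\|\,\|u\|$, and

$$[v]\le\|r\|+2\|u\|\le9j^2\|r\|\le C_0|r|.$$

This proves (2.3), and with it the existence and uniqueness of the minimizer.

Now let $v$ be the minimizer and $r:=(b,0,\dots,0)-Lv$. The normal equations read $\binom j{l+1}^{-1}r_{l+1}=\binom jl^{-1}a_{l+1}r_l$, so that $r_l=\binom jl a_l\cdots a_1r_0$. From $u_{l-1}=r_l+a_lu_l$ for $1\le l\le j$ we obtain

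$$u_0=\sum_{l=1}^j\binom jl(a_1a_0)^{l-1}a_1r_0,\qquad b=r_0+a_0u_0=(I+a_0a_1)^jr_0 .$$

Eliminating $r_0$ gives (1.5) for $v_0=u_0/s$, in the binomial form of [8, (2.2)]. ∎

**Lemma 2.2.** *Let $\|A-B\|\le h$ and $\theta:=2^{-j}/6$. From any $v\in V$ one can compute $v^+\in V$ with*

$$q(v^+)\le\min q+\theta\, q(v),\tag{2.4}$$

*using at most $C(1+h/s)$ products with $A$ or $A^*$ and solutions of equations with $B^*B+(s^2+h^2)I$ or $BB^*+(s^2+h^2)I$.*

*Proof.* Define $B_l$ like $A_l$. Let $P$ be the block diagonal operator on $V$ with blocks $s^{2l}(B_l^*B_l+(s^2+h^2)I)$. Since $\|A_lv_l\|$ and $\|B_lv_l\|$ differ by at most $h\|v_l\|$,

$$\tfrac12[v]^2\le\langle Pv,v\rangle\le3(1+h^2/s^2)[v]^2 .$$

By (2.3), the condition number $\kappa$ of $P^{-1/2}L^*LP^{-1/2}$ satisfies $\sqrt\kappa\le4C_0(1+h/s)$.

Apply $m$ steps of the conjugate gradient method with preconditioner $P$ to the normal equations, starting at $v$. If $v^*$ is the minimizer, the classical estimate (cf. [4]) states that

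$$|L(v^+-v^*)|\le2e^{-2m/\sqrt\kappa}\,|L(v-v^*)|.$$

For $m=\lceil2C_0(1+h/s)\ln(2/\theta)\rceil$, the factor is at most $\theta$. Now (2.4) follows from the identity $q(\cdot)^2=q(v^*)^2+|L(\cdot-v^*)|^2$. Each step requires $2j$ products and the solution of $j$ equations. ∎

For $x\in U$, let $q_{x,s}$ be the functional (2.2) with

$$A=F'(x),\qquad b=y_\delta-F(x)+F'(x)x .$$

For fixed $x$ and $v$, the value $q_{x,s}(v)$ is nondecreasing in $s$.

The method has one parameter $M\ge1$, which controls the number of evaluations. Start with $v^0:=0$, $\bar x:=0$, $B:=0$, $h:=1$ and $i:=0$. For $n=0,1,\dots$, put $s_n:=2^{-n}$, $x_n:=v_0^n$, $q_n:=q_{x_n,s_n}$, and proceed as follows.

(a) If $q_n(v^n)\le2\delta$, stop and return $x_n$.

(b) Replace $h$ by $\max\{h,\|x_n-\bar x\|\}$.

(c) If $h>Ms_n/(i+1)^2$, make a decomposition: set $\bar x:=x_n$, $B:=F'(x_n)$, $h:=0$, and increase $i$ by one.

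(d) Compute $v^{n+1}$ from $v^n$ by Lemma 2.2, applied to $q_n$.

As long as the iterates lie in $U$, (1.1) guarantees that $\|F'(x_n)-B\|\le h$ in step (d). Step (a) is the a posteriori choice of $\alpha$. For the analysis, let

$$D(s):=\delta+2\rho s^{\mu+1}.$$

**Lemma 2.3.** *For $0<s\le1$ there is $\bar v\in V$ with $\bar v_0=x^\dagger$ and $s^l\|\bar v_l\|\le\rho s$ for $l\ge1$, such that for all $x\in U$, with $e:=\|x-x^\dagger\|$,*

$$q_{x,s}(\bar v)\le D(s)+\tfrac12e^2+j\rho se.\tag{2.5}$$

*Moreover, for all $v\in V$ and $0\le l<j$,*

$$s^{l+1}\|v_l-\bar v_l\|\le C_0\bigl(q_{x,s}(v)+q_{x,s}(\bar v)\bigr).\tag{2.6}$$

*Proof.* Let $T=W|T|$ be the polar decomposition, and let $E$ be the spectral projector of $|T|$ for the interval $(s,1]$. For $1\le l<j$, put

$$\bar v_l:=|T|^{\mu-l}Ew\quad(l\text{ even}),\qquad \bar v_l:=W|T|^{\mu-l}Ew\quad(l\text{ odd}).$$

The bound on $\bar v_l$ holds because $s^{l-1}\sigma^{\mu-l}\le\sigma^{\mu-1}\le1$ for $s<\sigma\le1$. We have $T_l\bar v_l=\bar v_{l-1}$ for $2\le l<j$. Furthermore,

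$$s\|T^*\bar v_1-x^\dagger\|=s\|(I-E)x^\dagger\|\le\rho s^{\mu+1},\qquad s^j\|\bar v_{j-1}\|\le\rho s^{\mu+1},$$

where the second estimate uses $\mu\le j-1$.

Replacing $T$ by $F'(x)$ changes each of the components $1,\dots,j-1$ of $L\bar v$ by at most $\rho se$. The component with index $0$ in (2.2) is $F(x)+F'(x)(x^\dagger-x)-y_\delta$, whose norm is at most $\delta+e^2/2$. This proves (2.5). Estimate (2.6) follows from (2.3), applied to $v-\bar v$. ∎

Let $n_*$ be the least $n\ge0$ with $6\rho s_n^{\mu+1}\le\delta$, and let $s_*:=s_{n_*}$. Since $\delta\le\rho$, we have $n_*\ge1$ and thus $\delta<6\rho(2s_*)^{\mu+1}$. It follows that

$$D(s_*)\le\tfrac43\delta,\qquad \frac1{s_*}\le5\Bigl(\frac\rho\delta\Bigr)^{1/(\mu+1)},\qquad D(s)\le C\rho s^{\mu+1}\quad(s\ge s_*).\tag{2.7}$$

Note also that $D(2s)\le2^jD(s)$. We write $e_n:=\|x_n-x^\dagger\|$.

**Lemma 2.4.** *For every index $n\le n_*+1$ that the method reaches, $x_n\in U$ and*

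$$q_n(v^n)\le\tfrac32D(2s_n),\qquad e_n\le3C_0\frac{D(2s_n)}{2s_n}.\tag{2.8}$$

*In particular, $e_n\le C\rho s_n^\mu$ if $n\le n_*$.*

*Proof.* For $n=0$ we have $q_0(0)=\|F(0)-y_\delta\|\le\delta+\rho$ and $e_0\le\rho$, so (2.8) holds.

Assume the assertion for some $n\le n_*$ at which the method does not stop, and write $s:=s_n$, $D:=D(s)$. By (2.8) and (2.7), $e_n\le CD/s$ and $D/s\le C\rho s$. Hence (2.5) gives $q_n(\bar v)\le(1+C\rho)D$. Since $\theta q_n(v^n)\le D/4$, it follows from (2.4) that

$$q_n(v^{n+1})\le(\tfrac54+C\rho)D .$$

For small $\rho_0$, (2.6) now yields

$$s^{l+1}\|v_l^{n+1}-\bar v_l\|\le3C_0D\qquad(0\le l<j).$$

For $l=0$ this is the required bound on $e_{n+1}$. It also gives $\|x_{n+1}\|\le C\rho\le1$. For $l\ge1$ it gives $s^l\|v_l^{n+1}\|\le C\rho s$.

It remains to move the point of linearization from $x_n$ to $x_{n+1}$. Let $\Delta:=\|x_{n+1}-x_n\|\le CD/s$. At $v^{n+1}$, the component with index $0$ in (2.2) changes by at most $\Delta^2/2$, and each other component by at most $C\rho s\Delta$. Both quantities are at most $C\rho D$. By monotonicity in $s$,

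$$q_{n+1}(v^{n+1})\le q_{x_{n+1},s}(v^{n+1})\le(\tfrac54+C\rho)D\le\tfrac32D$$

for small $\rho_0$. This completes the induction. The last assertion follows from (2.7) and (2.8). ∎

**Proposition 2.5.** *For every $M\ge1$, the method stops at an index $n\le n_*+1$, and*

$$\|x_n-x^\dagger\|\le40\,C_0\,\rho^{1/(\mu+1)}\delta^{\mu/(\mu+1)} .$$

*Proof.* By (2.7), it suffices to show that the method stops with $e_n\le8C_0\delta/s_*$. If it reaches $n=n_*+1$, then (2.8) gives $q_n(v^n)\le\frac32D(s_*)\le2\delta$ and $e_n\le4C_0\delta/s_*$.

Suppose that it stops at some $n\le n_*$. Put $e:=e_n$ and $t:=\max\{s_*,2C_0e\}$. By Lemma 2.4, $t\le s_n$ for small $\rho_0$, so that $q_{x_n,t}(v^n)\le2\delta$. Lemma 2.3 with $s=t$ gives

$$te\le C_0\bigl(2\delta+D(t)+\tfrac12e^2+j\rho te\bigr)\le3C_0D(t)+\tfrac12te,$$

provided that $C_0j\rho_0\le1/4$. Thus $te\le6C_0D(t)$.

If $t=2C_0e$, then (2.7) implies $t^2\le C\rho t^2$, which is impossible for small $\rho_0$. Hence $t=s_*$ and $e\le8C_0\delta/s_*$. ∎

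To count the calls, we put

$$\Lambda:=\ln\frac1\delta,\qquad S_k:=\sum_{i=0}^k\mu^i,\qquad\omega_k:=\min\Bigl\{k+1,\frac\mu{\mu-1}\Bigr\},$$

where $\omega_k=k+1$ if $\mu=1$. Then $p_k=1/((\mu+1)S_k)$.

The mean of the numbers $i+1$, $0\le i\le k$, with weights $\mu^{-i}$ is at most $k+1$. For $\mu>1$ it increases to $\mu/(\mu-1)$ as $k\to\infty$. The inequality between the geometric and arithmetic means therefore gives

$$\prod_{i=0}^k(i+1)^{\mu^{k-i}}\le\omega_k^{S_k}.\tag{2.9}$$

**Proposition 2.6.** *The method makes at most $C(M+\Lambda)$ calls. If*

$$M\ge5\,\omega_k^2\,\delta^{-p_k},\tag{2.10}$$

*then at most $k$ of them are decompositions.*

*Proof.* Steps (b)–(d) are executed only for $n\le n_*$, and $n_*\le C\Lambda$ by (2.7). Consider the executions of (d) with a given value of $i$. In each of them $h/s_n\le M/(i+1)^2$, and this quotient at least doubles from one execution to the next. Hence the sum of $h/s_n$ over all executions of (d) is at most $2M\sum_i(i+1)^{-2}\le4M$. The first assertion follows from Lemma 2.2.

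Let $\sigma_0:=1$, and let $\sigma_i$ be the value of $s_n$ at the $i$th decomposition. While exactly $i$ decompositions have been made, we have $h\le\sigma_i^\mu$. For $i=0$ this holds because $h=1$. For $i\ge1$, Lemma 2.4 gives $h\le C\rho\sigma_i^\mu\le\sigma_i^\mu$. By (c), therefore,

$$\sigma_{i+1}<(i+1)^2\sigma_i^\mu/M .$$

If there were a $(k+1)$st decomposition, then (2.9), (2.10) and (2.7) would give

$$\sigma_{k+1}<(\omega_k^2/M)^{S_k}\le\tfrac15\delta^{1/(\mu+1)}\le s_* .$$

This contradicts $n\le n_*$. ∎

## 3. Optimality of the Number of Decompositions

From now on, $X$ and $Y$ are infinite-dimensional. In Lemmas 3.1–3.3 we need only $\mu\ge1$ and $0<\rho\le1$.

We construct a quadratic map from $k+1$ linear blocks. Each block is too long to be solved by $N$ evaluations. It enters the derivative only after the preceding block has been solved, so that a decomposition advances the algorithm by only one block.

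Let $k\ge0$ and $N\ge1$. Let $\varphi_{i,m}\in X$ and $\psi_{i,m}\in Y$, for $0\le i\le k$ and $1\le m\le2N$, be orthonormal systems. Denote their spans for fixed $i$ by $X_i$ and $Y_i$. Let $G_i$ vanish on $X_i^\perp$, and let

$$G_i\varphi_{i,m}:=\tfrac18(\psi_{i,m}-\psi_{i,m+1}),\qquad\psi_{i,2N+1}:=0 .$$

Then $\|G_i\|\le1/4$. The inverse of $G_i:X_i\to Y_i$ is $8$ times a triangular matrix of ones, so its norm is at most $16N$. Put

$$f_i:=\frac1{\sqrt{2N}}\sum_{m=1}^{2N}\varphi_{i,m},\qquad g_i:=\frac2{\sqrt{2N}}\sum_{m=N+1}^{2N}\varphi_{i,m}.$$

We have $\|f_i\|=1$, $\|g_i\|=\sqrt2$, $\langle g_i,f_i\rangle=1$ and $G_if_i=\psi_{i,1}/(8\sqrt{2N})$.

With $\gamma:=2^{-\mu-1}\rho$, define decreasing sequences by

$$\varepsilon_0:=1,\qquad t_i:=\frac{\varepsilon_i}{16N},\qquad\varepsilon_{i+1}:=\frac{\gamma\,t_i^\mu}{i+1},\tag{3.1}$$

and let

$$F(x):=G_0x+\sum_{i=1}^k\langle g_{i-1},x\rangle\,G_ix,\qquad x^\dagger:=\sum_{i=0}^k\varepsilon_{i+1}f_i .\tag{3.2}$$

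**Lemma 3.1.** *For every choice of the orthonormal systems,* (3.2) *satisfies* (1.1) *and* (1.3). *The element $F(x^\dagger)$ depends only on $\psi_{0,1},\dots,\psi_{k,1}$.*

*Proof.* Since the blocks are orthogonal, the bilinear map $(x,u)\mapsto\sum_i\langle g_{i-1},x\rangle G_iu$ has norm at most $\sqrt2/4$. Hence $F'$ has Lipschitz constant at most $\sqrt2/2$, and $\|F'(x)\|\le1/4+\sqrt2/2<0.96$ on $U$. Since $\langle g_{i-1},x^\dagger\rangle=\varepsilon_i$, we have $F(x^\dagger)=\sum_i\varepsilon_i\varepsilon_{i+1}G_if_i$. This proves the last assertion.

To verify (1.3), we may regard

$$T=\sum_{i=0}^k\varepsilon_iG_i+\sum_{i=1}^k\varepsilon_{i+1}\langle g_{i-1},\cdot\rangle\,G_if_i$$

as a map from $\bigoplus X_i$ to $\bigoplus Y_i$. It is block bidiagonal. Its $i$th diagonal block has an inverse of norm at most $1/t_i$, and its block from $X_{i-1}$ to $Y_i$ has norm at most $\gamma t_i^\mu$.

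Let $\Sigma$ denote multiplication by $t_i$ on $X_i$ and on $Y_i$, and let $1\le\lambda\le\mu$. The diagonal parts of $\Sigma^{-\lambda}T\Sigma^{\lambda-1}$ and $\Sigma^{-\lambda}T^*\Sigma^{\lambda-1}$ have inverses of norm at most $1$. The norms of their other blocks are bounded by

$$\gamma\,t_i^{\mu-\lambda}t_{i-1}^{\lambda-1}\le\gamma\qquad\text{and}\qquad\gamma\,t_{i-1}^{-\lambda}t_i^{\mu+\lambda-1}\le\gamma,$$

respectively. These blocks lie on a single off-diagonal, and $\gamma\le1/2$. Thus $T$ is invertible, and

$$\|\Sigma^{1-\lambda}R^{-1}z\|\le2\|\Sigma^{-\lambda}z\|\qquad(R\in\{T,T^*\},\ 1\le\lambda\le\mu).\tag{3.3}$$

We claim that

$$\bigl\||R|^{-\lambda}z\bigr\|\le2^\lambda\|\Sigma^{-\lambda}z\|\qquad(R\in\{T,T^*\},\ 0\le\lambda\le\mu).\tag{3.4}$$

For $\lambda=1$ this follows from (3.3), because $\||R|^{-1}z\|=\|(R^*)^{-1}z\|$. The Löwner–Heinz inequality [9] states that $0\le P\le Q$ implies $P^\lambda\le Q^\lambda$ for $0\le\lambda\le1$. Applied to $|R|^{-2}\le4\Sigma^{-2}$, it gives (3.4) for these $\lambda$. If $1<\lambda\le\mu$ and (3.4) holds for $\lambda-1$, then the polar decomposition and (3.3) give

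$$\bigl\||R|^{-\lambda}z\bigr\|=\bigl\||R^*|^{1-\lambda}(R^*)^{-1}z\bigr\|\le2^{\lambda-1}\|\Sigma^{1-\lambda}(R^*)^{-1}z\|\le2^\lambda\|\Sigma^{-\lambda}z\| .$$

This proves (3.4). Consequently, $w:=|T|^{-\mu}x^\dagger$ satisfies

$$\|w\|\le2^\mu\gamma\Bigl(\sum_{i=0}^k(i+1)^{-2}\Bigr)^{1/2}\le\rho.\qquad∎$$

**Lemma 3.2.** *Let an algorithm make at most $N$ calls, of which at most $k$ are decompositions. Then there is a problem* (3.2), *with $y_\delta=F(x^\dagger)$, on which its error is at least*

$$\frac1{\sqrt2}\Bigl(\frac\gamma{16N\omega_k}\Bigr)^{\mu S_k}.$$

*Proof.* We choose the orthonormal systems while the algorithm runs. At the start we fix all $\psi_{i,1}$, which determines the data. Every further vector is chosen orthogonal to the vectors already fixed and to the arguments of all calls submitted so far, including the current one. The arguments of a call are therefore orthogonal to all vectors that were still free when it was submitted.

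Suppose that $\ell$ decompositions have been made, and that $p$ evaluations have been made since the last of them (since the start, if $\ell=0$). We maintain that the fixed vectors are exactly the $\psi_{i,1}$, all vectors of the blocks $i<\ell$, and

$$\varphi_{\ell,1},\dots,\varphi_{\ell,p},\qquad\psi_{\ell,1},\dots,\psi_{\ell,p+1}.$$

Consider a further call, at the point $x$. Since $p<N$, we have $\langle g_i,x\rangle=0$ for $i\ge\ell$. We also have $G_ix=0$ for $i>\ell$. In each summand of $F$ with $i>\ell$, both factors thus vanish at $x$. These summands contribute neither to $F(x)$ nor to $F'(x)$.

If the call is a decomposition, we fix the rest of block $\ell$. This determines $F(x)$ and $F'(x)$.

If it is an evaluation with arguments $x,u,z$, the answer depends on block $\ell$ only through $G_\ell x$, $G_\ell u$ and $G_\ell^*z$. The first two are already determined. The third is determined once we fix $\varphi_{\ell,p+1}$. We also fix $\psi_{\ell,p+2}$, which exists since $p+2\le2N$.

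In both cases the description of the fixed vectors is preserved, and the answer remains correct under all later choices.

When the algorithm stops, $\varphi_{k,N+1},\dots,\varphi_{k,2N}$ are still free. We choose them orthogonal to the output as well, and complete the systems. The error is then at least $\varepsilon_{k+1}/\sqrt2$. Finally, (3.1) gives

$$\varepsilon_{i+1}\ge\Bigl(\frac{\gamma\,\varepsilon_i}{16N(i+1)}\Bigr)^\mu,$$

and the assertion follows by iteration and (2.9). ∎

The next lemma shows that the logarithm in (1.6) remains even if every call is a decomposition.

**Lemma 3.3.** *Let $\tau:=4^{-\mu}\rho$. For every algorithm with at most $N$ calls, there is a problem* (1.1)–(1.3), *with quadratic $F$ and $y_\delta=F(x^\dagger)$, on which its error is at least $(\tau/8)^{N+2}$.*

*Proof.* Take a unit vector $\psi\in Y$ and orthonormal vectors $\varphi_0,\dots,\varphi_{N+1}\in X$. Let $F(x):=\Phi(x)\psi$, where

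$$\Phi(x):=\tfrac12\langle x,\varphi_0\rangle+\tfrac18\sum_{m=0}^N\langle x,\varphi_m\rangle\langle x,\varphi_{m+1}\rangle .$$

Then $\nabla\Phi(x)=\frac12\varphi_0+Hx$. In the system $(\varphi_m)$, the operator $H$ has entries $1/8$ next to the diagonal and zeros elsewhere. Hence $\|H\|\le1/4$ and $1/4\le\|\nabla\Phi\|\le3/4$ on $U$, so (1.1) holds. Let

$$x^\dagger:=\frac\tau2\sum_{m=0}^\infty(\tau H)^m\varphi_0 .$$

Then $\|x^\dagger\|\le\tau$ and $x^\dagger=\tau\nabla\Phi(x^\dagger)$. Thus $x^\dagger$ is an eigenvector of $|T|$ with eigenvalue at least $1/4$, which gives (1.3).

The number $\Phi(x^\dagger)$ does not depend on the choice of the $\varphi_m$. Fix $\psi$ and $\varphi_0$ at the start. Choose $\varphi_p$ at the $p$th call, by the rule in the preceding proof. This determines $\Phi$ and $\nabla\Phi$ at the point of that call. At the end, $\varphi_{N+1}$ is free and can be chosen orthogonal to the output. Since $H$ has nonnegative entries, the error is at least

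$$\langle x^\dagger,\varphi_{N+1}\rangle\ge\frac\tau2\Bigl(\frac\tau8\Bigr)^{N+1}.\qquad∎$$

We can now prove (1.6).

**Theorem 3.4.** *Let $X$ and $Y$ be infinite-dimensional, $j\ge2$, $1/2\le\nu\le(j-1)/2$, $0<\delta\le\rho\le\rho_0(j)$ and $K\ge40C_0$. Then for all $k\ge0$, the worst-case number of calls of the best deterministic algorithm satisfies*

$$c\Bigl(\ln\frac1\delta+\omega_k^{-1}\delta^{-p_k}\Bigr)\le N_k(\delta)\le C\Bigl(\ln\frac1\delta+\omega_k^2\,\delta^{-p_k}\Bigr).\tag{3.5}$$

*Here $C$ depends only on $j$, and $c>0$ depends only on $\nu,\rho,K$. We have $1\le\omega_k\le k+1$, and $\omega_k\le2\nu/(2\nu-1)$ if $\nu>1/2$. The upper bound is attained by the method* (a)–(d). *The lower bound holds already for quadratic maps $F$.*

*Proof.* The upper bound follows from Propositions 2.5 and 2.6, with equality in (2.10).

Suppose that an algorithm guarantees (1.4) with at most $N\ge1$ calls and at most $k$ decompositions. Lemma 3.2 gives

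$$\frac{16N\omega_k}\gamma\ge(\sqrt2K)^{-1/(\mu S_k)}\delta^{-p_k}\ge\frac{\delta^{-p_k}}{\sqrt2K}.$$

Lemma 3.3 gives $(\tau/8)^{N+2}\le K\delta^{1/2}$, and hence

$$\tfrac12\ln\frac1\delta\le N\Bigl(\ln K+3\ln\frac8\tau\Bigr).$$

Together, these estimates prove the lower bound. ∎

**Corollary 3.5.** *Under the assumptions of Theorem* 3.4, *fix $a\ge3$, and let $k(\delta)$ be the least $k$ with $N_k(\delta)\le(\ln(1/\delta))^a$. If $\nu>1/2$, then*

$$k(\delta)=\frac{\ln\ln(1/\delta)-\ln\ln\ln(1/\delta)}{\ln(2\nu)}+O(1)\qquad(\delta\to0),\tag{3.6}$$

*and the method with $M=\ln(1/\delta)$ attains* (1.4) *with at most $k(\delta)+O(1)$ decompositions and $O(\ln(1/\delta))$ calls. If $\nu=1/2$, then $k(\delta)\asymp\ln(1/\delta)/\ln\ln(1/\delta)$.*

*Proof.* Let $\delta$ be small, and let $k'$ be the least integer with $S_{k'}\ge\Lambda/\ln\Lambda$. Then $\delta^{-p_{k'}}\le\Lambda^{1/2}$ and $k'+1\le\Lambda$. By (3.5), $N_{k'}(\delta)\le C\Lambda^{5/2}\le\Lambda^a$, so that $k(\delta)\le k'$. If $\mu>1$, then $M=\Lambda$ satisfies (2.10) for $k'$.

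Conversely, for $k=k(\delta)$ the lower bound in (3.5) gives $\delta^{-p_k}\le\Lambda^{a+1}/c$. Thus $S_k$ is at least a constant multiple of $\Lambda/\ln\Lambda$. It remains to note that $S_k\asymp\mu^k$ for $\mu>1$ and $S_k=k+1$ for $\mu=1$. ∎

*Remark* 3.6. For $\nu=1$, where the optimal rate is $O(\delta^{2/3})$, the number of calls needed with $0,1,2,3$ decompositions is of order

$$\delta^{-1/3},\qquad\delta^{-1/9},\qquad\delta^{-1/21},\qquad\delta^{-1/45}.$$

The value of $\nu$ enters (2.10) only because $k$ is prescribed there. If $M$ is prescribed instead, the method adapts to the smoothness. Indeed, let $\nu>1/2$, and suppose that some algorithm, which may know $\nu$ and $\rho$, guarantees (1.4) with $N$ calls and $k$ decompositions. By (3.5), condition (2.10) then holds whenever $M\ge5c^{-1}(\mu/(\mu-1))^3N$. With a budget larger by a constant factor, our method therefore also needs at most $k$ decompositions.

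*Remark* 3.7. The lower bounds do not depend on nonuniqueness of the solution. Let $X$ be separable, and carry out either construction inside a fixed subspace $X'$ of sufficiently large finite dimension. Let $J=I\oplus J'$ on $X'\oplus X'^\perp$, where $J'$ is compact and injective with $\|J'\|\le1$. With $\eta:=\min\{\delta,1/4\}$, replace $F$ by the map $x\mapsto(F(x),\eta Jx)$ into $Y\times X$, and replace the data by $(F(x^\dagger),0)$.

Conditions (1.1) and (1.2) remain valid. So does (1.3), since $T^*T$ is replaced by $T^*T+\eta^2I$ on $X'$. The new component reveals nothing about the choice of the orthonormal systems. The lower bounds thus hold for injective quadratic maps with compact injective derivatives.

They are worst-case bounds for deterministic algorithms without a restriction on the dimension. They do not cover randomized algorithms, and problems with additional structure, such as those in [12], can be cheaper.
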